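\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Equilibrium Dividends under Stochastic Quasi-Hyperbolic Discounting: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A present-biased firm pays dividends and must keep its surplus non-negative by costly capital injections. Its earnings follow a spectrally positive L\'evy process with finite mean and non-monotone paths, and its discounting is stochastic quasi-hyperbolic with a positive long-run rate. Yan, Wang and Zhu showed that a double-barrier strategy is a Markov-perfect equilibrium in this model. We reprove their theorem, with the same barrier and against all admissible deviations, by comparing two surplus paths since the last time the equilibrium surplus was zero. The proof takes two classical scale-function identities as input. It needs no It\^o formula, generator or smoothness of the value function, and it treats bounded and unbounded variation together.
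\end{abstract}

\section{Introduction}
A decision maker whose discounting is not exponential will generally wish to revise her earlier plans \citep{Strotz}. If she foresees this and cannot commit, her behavior is described by an equilibrium of a game among her successive selves. In the model of \citet{HL}, each self is in charge for an exponentially distributed time and applies an extra discount factor to everything that happens afterwards.

Dividend problems with non-exponential discounting have been studied for diffusions by \citet{ZWW} and \citet{ZSY}, and with regime switching by \citet{CGLL}. We consider the model of \citet{YWZ}, in which earnings follow a spectrally positive L\'evy process and capital injections are compulsory. Its exponentially discounted version was solved by \citet{BKY}. The main result of \citet[Theorem 3.1]{YWZ} is that reflecting the surplus at $0$ and at an explicitly defined level $b^*$ is a stationary Markov-perfect equilibrium.

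Their proof computes the present-biased payoff of every double-barrier strategy and shows, in three cases according to the path type, that $b^*$ is finite. It then establishes smoothness, concavity and an integro-differential inequality for the candidate value function, and concludes by It\^o's formula and localization. A second route is to regard the current self as facing a bailout problem with a concave payoff at an exponential time. That problem was solved by \citet{WYY} in the spectrally positive case and by \citet{MNPY} with two-sided jumps. Quoting such a theorem only relocates the work: the proof of \citet{MNPY} again goes through smoothness, variational inequalities and It\^o's formula.

The proof given here never examines the present-biased value function. Integration by parts removes the injections from the objective, leaving a convex cost of holding surplus and a cost $\phi-1$ per unit of dividends, where $\phi>1$ is the price of injected capital. A deviating surplus cannot be below the equilibrium surplus when the latter is zero. Hence it can be lower at time $t$ by at most the extra dividends paid since the last such moment. By convexity, an extra unit of dividends therefore saves at most the marginal holding cost accumulated until the next zero. The expected saving is largest at the upper barrier, and the equation defining $b^*$ says that there it equals $\phi-1$. So no deviation is profitable.

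Apart from standard properties of L\'evy processes, scale functions and reflection, we quote only the identities \eqref{VE} and \eqref{res}. Both concern a fixed barrier and involve no optimization, and both are also quoted inputs of the original proof. No result proved by \citet{YWZ} is used.

Several of the ideas have earlier sources. Exchanging control costs and holding costs by integration by parts is classical \citep{HT}. The resulting problem is of the reflected follower type, which \citet{KS} treated for Brownian motion by comparing paths; \citet{FS} connected such problems to dividends with capital injections. Proving optimality by a subgradient inequality, Fubini's theorem and conditioning is the first-order method of \citet{BR} and \citet{Bank}. The marginal cost $H_b$ below appears in the barrier criterion of \citet[(2.8)--(2.9)]{MNPY}, and its monotonicity by coupling appears in the concavity proof of \citet{YWZ}. Our contribution is to join these ideas through the pathwise inequality of Lemma \ref{path}, which replaces the whole verification argument, and to obtain the existence of $b^*$ from the formula in Lemma \ref{root}.

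Section \ref{model} describes the game. Section \ref{results} states four lemmas and the theorem, and records two consequences for the effect of present bias. Section \ref{concl} concludes, and the Appendix contains the proofs.

\section{Problem Formulation}\label{model}
Let $X$ be a L\'evy process with no negative jumps, whose paths are not monotone and whose mean increment $\mu:=\E[X(1)-X(0)]$ is finite. Let $(\mathcal F_t)$ be its usual augmented filtration, and write $\E_x$ for expectation when $X(0)=x$.

A strategy $\pi=(R,L)$ consists of cumulative capital injections $R$ and cumulative dividends $L$. It is \emph{admissible} if both are adapted, non-decreasing and c\`adl\`ag, with $R(0-)=L(0-)=0$, and the surplus satisfies
\[
U(t):=X(t)-L(t)+R(t)\ge0,\qquad t\ge0 .
\]
The set of admissible strategies is $\Pi$. Stieltjes integrals starting at $0$ include the mass at $0$.

Fix a unit injection cost $\phi>1$, a discount rate $\delta>0$, a present-bias factor $\beta\in(0,1]$ and an intensity $\lambda\ge0$. (Positivity of $\delta$ is also needed in \citet{YWZ}, whose formulas divide by it.) Throughout,
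\[
q:=\delta+\lambda .
\]
The current self is in charge until an independent exponential time $\tau$ of rate $\lambda$. If she uses $\pi$ and all later selves use a stationary Markov strategy $\tilde\pi=(\tilde R,\tilde L)$, her payoff is
\begin{equation}\label{payoff}
\mathcal P(x;\pi,\tilde\pi)=\E_x\Big[\int_0^\tau e^{-\delta t}\big(dL(t)-\phi\,dR(t)\big)+\beta e^{-\delta\tau}\mathcal P^E(U(\tau);\tilde\pi)\Big],
\end{equation}
where $\mathcal P^E(y;\tilde\pi):=\E_y\int_0^\infty e^{-\delta t}(d\tilde L(t)-\phi\,d\tilde R(t))$. If $\lambda=0$, then $\tau=\infty$, terms containing $e^{-\delta\tau}$ are omitted, and the reward is read as $-\infty$ on paths with $\int_0^\infty e^{-\delta t}dR(t)=\infty$.

An admissible stationary Markov strategy $\pi^*$ is a \emph{Markov-perfect equilibrium} (MPE) if
\[
\mathcal P(x;\pi^*,\pi^*)=\sup_{\pi\in\Pi}\mathcal P(x;\pi,\pi^*)\qquad\text{for all }x .
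\]
The deviations $\pi$ need not be Markov, and no integrability is required of them.

\section{Equilibrium results}\label{results}
\subsection{A class of double-barrier strategies}

\begin{definition}
For $b>0$, the double-barrier strategy $\pi^{0,b}=(R^b,L^b)$ is the admissible strategy whose surplus $U^b$ stays in $[0,b]$, with $dR^b$ carried by $\{t:U^b(t)=0\}$ and $dL^b$ carried by $\{t:U^b(t)=b\}$.
\end{definition}

This is the unique solution of the Skorokhod problem on $[0,b]$ \citep[see][]{KLRS}. It is a stationary Markov strategy, and $U^b$ is strong Markov with respect to $(\mathcal F_t)$ \citep[see][]{P03}. Denote the first zero of $U^b$ from time $s$ onward by
\[
\zeta_s:=\inf\{t\ge s:U^b(t)=0\}.
\]
Only the upper barrier acts before $\zeta_0$. That is,
\begin{equation}\label{onesided}
U^b(t)=Y(t):=X(t)-\sup_{s\le t}(X(s)-b)^+\quad(t<\zeta_0),\qquad \zeta_0=\inf\{t\ge0:Y(t)\le0\}.
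\end{equation}

Let $\psi(\theta):=\log\E_0[e^{-\theta X(1)}]$. For $r>0$, the scale function $W_r$ vanishes on $(-\infty,0)$, is non-negative, continuous and strictly increasing on $[0,\infty)$, and has Laplace transform $1/(\psi(\theta)-r)$ for large $\theta$. For $x\in\mathbb R$ put
\[
Z_r(x):=1+r\int_0^xW_r(y)\,dy,\qquad \overline Z_r(x):=\int_0^xZ_r(y)\,dy .
\]
Let $b_r\in(0,\infty)$ be the unique solution of $Z_r(b_r)=\phi$, and write $b^E:=b_\delta$. We use the following two published identities, which hold for every $b>0$.

\medskip\noindent
\emph{The exponentially discounted payoff} (\citealp[equation (3.1)]{BKY}, from \citealp[Theorem 1]{APP}). The expected discounted dividends and injections of $\pi^{0,b}$ are finite, and for $x\ge0$,
\begin{equation}\label{VE}
V^E_{0,b}(x):=\mathcal P^E(x;\pi^{0,b})=-\overline Z_\delta(b-x)+\frac\mu\delta+\frac{Z_\delta(b)-\phi}{\delta W_\delta(b)}Z_\delta(b-x).
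\end{equation}

\noindent
\emph{The occupation measure before the first zero} (\citealp[Theorem 1]{P04}, applied to $b-Y$). For bounded measurable $f$,
\begin{equation}\label{res}
\E_b\int_0^{\zeta_0}e^{-qt}f(U^b(t))\,dt=\frac1{Z_q(b)}\int_0^bf(y)W_q(y)\,dy .
\end{equation}
Stopping when $Y\le0$ or when $Y<0$ makes no difference here, since $0$ is regular for $(-\infty,0)$ for $X$.

\medskip
By \eqref{VE}, the function $V^E_{0,b}$ is absolutely continuous on $[0,\infty)$, with density
\begin{equation}\label{slope}
V^{E\,\prime}_{0,b}(x)=Z_\delta(b-x)+\kappa(b)W_\delta(b-x),\qquad \kappa(b):=\frac{\phi-Z_\delta(b)}{W_\delta(b)} .
\end{equation}
We use this version of the density at every $x\ge0$, including $x=b$. If $b\le b^E$, then $\kappa(b)\ge0$, so \eqref{slope} is non-increasing, equals $\phi$ at $0$, and equals $1$ beyond $b$. Define the holding cost and its density by
\[
c_b(u):=q\phi u-\lambda\beta V^E_{0,b}(u),\qquad h_b(u):=q\phi-\lambda\beta V^{E\,\prime}_{0,b}(u),\qquad u\ge0 .
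\]
For $0<b\le b^E$, it follows that $h_b$ is \emph{positive, bounded and non-decreasing}. In particular, $c_b$ is bounded below and
\begin{equation}\label{convex}
c_b(u)-c_b(y)\ge h_b(y)(u-y),\qquad u,y\ge0 .
\end{equation}

The first lemma restates the current self's problem as the minimization of a cost.

\begin{lem}\label{cost}
Let $0<b\le b^E$, $x\in\mathbb R$ and $\pi\in\Pi$. The payoff $\mathcal P(x;\pi,\pi^{0,b})$ exists in $[-\infty,\infty)$ and equals $\phi(x+\mu/q)-C_b(x;\pi)$, where
\[
C_b(x;\pi):=\E_x\Big[(\phi-1)\int_0^\infty e^{-qt}dL(t)+\int_0^\infty e^{-qt}c_b(U(t))\,dt\Big].
\]
\end{lem}

The second lemma is the key step. It bounds the amount by which a deviation can lower the surplus, counting only the dividends paid during the current excursion of $U^b$ away from zero.

\begin{lem}\label{path}
Let $b>0$ and $\pi\in\Pi$, and let $U$ and $U^b$ be driven by the same path of $X$. Then, for every $t\ge0$,
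\[
U(t)-U^b(t)\ge-\int_{[0,t]}\one_{\{t<\zeta_s\}}\,d(L-L^b)(s).
\]
\end{lem}

\subsection{Markov equilibrium strategies}
The barrier is the one in Definition 3.2 of \citet{YWZ}.

\begin{definition}
Set $b^*:=\inf\{b>0:\ell(b)\ge0\}$, where
\[
\ell(b):=Z_q(b)-\phi-\lambda\beta\int_0^bV^{E\,\prime}_{0,b}(y)W_q(y)\,dy .
\]
\end{definition}

The integral is a convolution of scale functions and can be evaluated.

\begin{lem}\label{root}
For $b>0$,
\begin{equation}\label{ell}
\ell(b)=(1-\beta)\big(Z_q(b)-\phi\big)+\beta\,\frac{W_q(b)}{W_\delta(b)}\big(Z_\delta(b)-\phi\big).
\end{equation}
Consequently $0<b_q\le b^*\le b^E$ and $\ell(b^*)=0$.
\end{lem}

The equation $\ell(b)=0$ has a direct meaning in terms of the expected marginal holding cost until the first zero,
\[
H_b(y):=\E_y\int_0^{\zeta_0}e^{-qt}h_b(U^b(t))\,dt,\qquad y\in[0,b].
\]

\begin{lem}\label{marg}
For $0<b\le b^E$, the function $H_b$ is non-decreasing and $H_b(b)=\phi-1+\ell(b)/Z_q(b)$.
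\end{lem}

Thus $H_{b^*}$ never exceeds the unit dividend cost $\phi-1$, and it equals that cost at the only level where $\pi^{0,b^*}$ pays dividends. Combined with Lemma \ref{path}, this gives the main theorem of \citet{YWZ}.

\begin{thm}\label{main}
Under the assumptions of Section \ref{model}, the strategy $\pi^{0,b^*}$ is an MPE: for every $x\in\mathbb R$,
\[
V_{0,b^*}(x):=\mathcal P(x;\pi^{0,b^*},\pi^{0,b^*})=\sup_{\pi\in\Pi}\mathcal P(x;\pi,\pi^{0,b^*}).
\]
\end{thm}

\subsection{Impact of present-bias}
The two observations in this subsection are not used in the proof.

First, suppose that $\lambda>0$ and $\beta<1$. Then $Z_q>Z_\delta$ on $(0,\infty)$ by \eqref{conv} below, so \eqref{ell} gives $\ell(b_q)<0<\ell(b^E)$. Hence
\[
b_{\delta+\lambda}<b^*<b_\delta ,
\]
and present bias strictly lowers the dividend barrier. This also corrects an intermediate step in the proof of Lemma 3.4 of \citet{YWZ}, whose case (b) asserts that $\ell(b^E)=0$. The statement of that lemma is unaffected.

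Second, the equilibrium value is easily recovered. When every self uses $\pi^{0,b^*}$, the cash flows do not depend on $\tau$. Averaging the discount factor over $\tau$ gives the familiar mixture $\beta e^{-\delta t}+(1-\beta)e^{-qt}$. Therefore $V_{0,b^*}=\beta v_\delta+(1-\beta)v_q$ on $[0,\infty)$, where $v_r$ is the right-hand side of \eqref{VE} with $b=b^*$ and with $r$ in place of $\delta$.

\section{Conclusion}\label{concl}
The equilibrium property of $\pi^{0,b^*}$ is a first-order condition for a convex cost. The constraint $U\ge0$ enters the comparison through Lemma \ref{path}, which confines the benefit of an extra dividend to one excursion of the equilibrium surplus. Scale functions are needed only to see that the holding cost is increasing and convex, and to locate the barrier.

\section{Appendix}
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

\noindent\textbf{Proof for Lemma \ref{cost}.}
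Since $R=L+U-X$, integration by parts gives
\[
\int_0^\tau e^{-\delta t}dR(t)=\int_0^\tau e^{-\delta t}dL(t)+e^{-\delta\tau}(U-X)(\tau)+\delta\int_0^\tau e^{-\delta t}(U-X)(t)\,dt .
\]
For $\tau=\infty$ this holds in $[0,\infty]$, because $\int_0^\infty e^{-\delta t}dA(t)=\delta\int_0^\infty e^{-\delta t}A(t)\,dt$ for $A=R,L$. The random reward in \eqref{payoff} is therefore $\phi G-K$, where
\begin{align*}
G&:=e^{-\delta\tau}X(\tau)+\delta\int_0^\tau e^{-\delta t}X(t)\,dt,\\
K&:=(\phi-1)\int_0^\tau e^{-\delta t}dL(t)+\phi\delta\int_0^\tau e^{-\delta t}U(t)\,dt
+e^{-\delta\tau}\big(\phi U(\tau)-\beta V^E_{0,b}(U(\tau))\big).
\end{align*}
The variable $G$ is integrable, since $\E_x|X(t)|$ grows at most linearly. Each term of $K$ is bounded below by a constant, since $U\ge0$ and $\beta V^{E\,\prime}_{0,b}\le\phi$. Integrating out the independent time $\tau$ gives
\[
\E_x[G]=q\int_0^\infty e^{-qt}(x+\mu t)\,dt=x+\frac\mu q,\qquad \E_x[K]=C_b(x;\pi).
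\]
This proves the lemma. \hfill$\square$

\bigskip
\noindent\textbf{Proof for Lemma \ref{path}.}
Put $D:=U-U^b=(R-R^b)-(L-L^b)$, with $D(0-)=0$, and let $I:=\{s\in[0,t]:t<\zeta_s\}$. If $U^b(t)=0$, then $I$ is empty and $D(t)=U(t)\ge0$, as required.

Otherwise, by right-continuity, $I$ is the set of $s\in[0,t]$ such that $U^b>0$ throughout $[s,t]$. It is an interval containing $t$, and there are three possibilities.
\begin{itemize}
\item $I=[0,t]$. Here $D(0-)=0$.
\item $I=(g,t]$. Then $U^b(g)=0$, so $D(g)=U(g)\ge0$.
\item $I=[g,t]$ with $g>0$. Then zeros of $U^b$ accumulate at $g$ from the left, so $U^b(g-)=0$ and $D(g-)=U(g-)\ge0$.
\end{itemize}
In each case $D(t)\ge\int_I dD$. Since $dR\ge0$ and $dR^b$ has no mass on $I$, this integral is at least $-\int_I d(L-L^b)$. \hfill$\square$

\bigskip
\noindent\textbf{Proof for Lemma \ref{root}.}
The Laplace transforms of $W_r$ and $Z_r$ are $1/(\psi(\theta)-r)$ and $\psi(\theta)/(\theta(\psi(\theta)-r))$. Comparing transforms gives the known convolution identities \citep[see][]{LRZ}
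\begin{equation}\label{conv}
\lambda\,W_\delta*W_q=W_q-W_\delta,\qquad \lambda\,Z_\delta*W_q=Z_q-Z_\delta\qquad\text{on }[0,\infty).
\end{equation}
Inserting \eqref{slope} into the definition of $\ell$, we get
\[
\ell(b)=Z_q(b)-\phi-\beta\big(Z_q(b)-Z_\delta(b)\big)-\beta\kappa(b)\big(W_q(b)-W_\delta(b)\big).
\]
This is \eqref{ell}, because $\kappa(b)W_\delta(b)=\phi-Z_\delta(b)$. In particular, $\ell$ is continuous on $(0,\infty)$. By \eqref{conv} we have $Z_\delta\le Z_q$, so \eqref{ell} shows that $\ell<0$ on $(0,b_q)$ and that $\ell(b^E)\ge0$. Hence $b_q\le b^*\le b^E$, and $\ell(b^*)=0$ by continuity. \hfill$\square$

\bigskip
\noindent\textbf{Proof for Lemma \ref{marg}.}
Let $X^0$ be a copy of $X$ started at $0$. By \eqref{onesided},
\[
H_b(y)=\E\int_0^\infty e^{-qt}h_b(Y^y(t))\,\one_{\{Y^y>0\text{ on }[0,t]\}}\,dt,
\qquad Y^y(t):=X^0(t)+\min\Big\{y,\;b-\sup_{s\le t}X^0(s)\Big\}.
\]
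The path $Y^y$ is non-decreasing in $y$, and $h_b$ is positive and non-decreasing. So $H_b$ is non-decreasing. By \eqref{res},
\[
Z_q(b)H_b(b)=\phi\big(Z_q(b)-1\big)-\lambda\beta\int_0^bV^{E\,\prime}_{0,b}(y)W_q(y)\,dy=(\phi-1)Z_q(b)+\ell(b),
\]
which is the second claim. \hfill$\square$

\bigskip
\noindent\textbf{Proof for Theorem \ref{main}.}
Take $b=b^*$. By Lemmas \ref{root} and \ref{marg}, we have $0<b\le b^E$ and
\begin{equation}\label{foc}
0\le H_b(y)\le H_b(b)=\phi-1,\qquad y\in[0,b].
\end{equation}
By Lemma \ref{cost}, it suffices to show that $C_b(x;\pi)\ge C_b(x;\pi^{0,b})$ for each $\pi\in\Pi$. The right-hand side is finite, since $U^b$ is bounded and the expected discounted dividends of $\pi^{0,b}$ are finite. We may assume that the left-hand side is finite too, so that $\E_x\int_0^\infty e^{-qs}dL(s)<\infty$.

Let $A$ be $L$ or $L^b$. Then
\begin{align}
\E_x\int_0^\infty e^{-qt}h_b(U^b(t))\int_{[0,t]}\one_{\{t<\zeta_s\}}\,dA(s)\,dt
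&=\E_x\int_0^\infty\Big(\int_s^{\zeta_s}e^{-qt}h_b(U^b(t))\,dt\Big)dA(s)\nonumber\\
&=\E_x\int_0^\infty e^{-qs}H_b(U^b(s))\,dA(s)<\infty .\label{swap}
\end{align}
The first equality is Tonelli's theorem. For the second, use the stopping times $S_a:=\inf\{s\ge0:A(s)\ge a\}$ to write
\[
\int_0^\infty f(s)\,dA(s)=\int_0^\infty f(S_a)\one_{\{S_a<\infty\}}\,da\qquad(f\ge0),
\]
and apply the strong Markov property of $U^b$ at each $S_a$.

By \eqref{convex}, Lemma \ref{path} and the positivity of $h_b$,
\[
c_b(U(t))-c_b(U^b(t))\ge-h_b(U^b(t))\int_{[0,t]}\one_{\{t<\zeta_s\}}\,d(L-L^b)(s).
\]
Multiply by $e^{-qt}$, integrate, take expectations using \eqref{swap}, and add the difference of the dividend costs. The result is
\[
C_b(x;\pi)-C_b(x;\pi^{0,b})\ge\E_x\int_0^\infty e^{-qs}\big(\phi-1-H_b(U^b(s))\big)\,d(L-L^b)(s).
\]
By \eqref{foc}, the integrand is non-negative and vanishes on $\{s:U^b(s)=b\}$, which carries $dL^b$. The integral against $dL^b$ is therefore zero, and the integral against $dL$ is non-negative. \hfill$\square$

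\end{document}
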